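# How Often Must a Local Score Be Computed? The Price of Space in Exact Structure Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for structure discovery in Bayesian networks save space by forgetting local scores and computing them again. We ask how much recomputation is necessary when the $n$ nodes may have any number of parents. For space $2^{n-t}$, the published time bounds are $2^{n+t}$ or worse, up to polynomial factors. We give a randomized scheme that runs in time $2^{n+O(t^2/n)}n^{O(1)}$ in space $2^{n-t}n^{O(1)}$. In particular, the space can be divided by $2^{\sqrt{n\log n}}$ at only a polynomial cost in time. We prove that the order $t^2/n$ is optimal, for every $t$, among pure dynamic programming algorithms, that is, fixed sequences of additions and maximizations. For polynomial space we determine the base of the exponential: $(5.795\ldots)^{n+o(n)}$ score evaluations suffice, and pure algorithms need that many even in space $2^{o(n)}$.

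## 1 INTRODUCTION

An optimal Bayesian network on $n$ nodes can be found by dynamic programming in time and space $2^nn^{O(1)}$ (Ott and Miyano, 2003; Koivisto and Sood, 2004; Silander and Myllymäki, 2006). If the local scores are arbitrary and the indegrees unbounded, this time is essentially optimal, as there are $n2^{n-1}$ scores to inspect. The recent subexponential algorithms for problems such as Hamiltonicity (Koana et al., 2026) therefore have no counterpart here. The space can be reduced, however, because a local score can be computed from the data whenever it is wanted.

Parviainen and Koivisto (2009) gave two ways to do so. Their pairwise scheme uses space $2^n(3/4)^pn^{O(1)}$ and scans the local scores $2^p$ times. The scans do not dominate the running time if the indegrees are at most $0.238n$. With no indegree bound they do, and space $2^{n-t}$ comes with time about $2^{n+2.41t}$. Their other scheme, based on the recurrence of Gurevich and Shelah (1987), uses polynomial space and makes about $4^n$ searches for a best parent set. With no indegree bound, the direct estimate of its time is $8^nn^{O(1)}$. They left open whether the number of parent sets can be made to enter this bound additively.

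Later work has improved the way the node orders are covered, first by better partial orders (Koivisto and Parviainen, 2010; Parviainen and Koivisto, 2013) and then by general set families (Ameli et al., 2026; Dallant and Kozma, 2026). Andoni et al. (2026) characterize the best such families. These last results assume that the cost of appending a node to a prefix of the order is cheap to obtain. For us, that cost is a maximum over exponentially many scores. Scanning the scores once per family does not help much: about $2^t$ families of size $2^{n-t}$ are needed just to cover the sets of size $n/2$, so the scans take time about $2^{n+t}$.

In this paper we turn from the orders to the scores and ask: *given a space bound, how many times must a local score be computed?* We are not aware of earlier work on this question. We answer it for pure dynamic programming, a model that contains all the schemes above.

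We begin (in Section 3) with polynomial space. Late nodes have more possible parent sets than early ones, so the order should be split unevenly. The best split gives time $2^{\gamma n}n^{O(1)}$, where $2^\gamma=5.795\ldots$.

Our main algorithm (in Section 4) shows that the $2^t$ scans are unnecessary. For $t\le n/50$ it runs in time $2^{n+16t^2/n}n^{O(1)}$ in space $2^{n-t}n^{O(1)}$. It covers the orders by a variant of the families of Dallant and Kozma (2026) and Ameli et al. (2026). For the orders alone, and fixed $t/n$, a quadratic overhead can also be derived from the entropy formula of Andoni et al. (2026). The new step is to fit the search for parents into the same families. One scan computes the best parents within a sparse collection of *landmark* sets. After that, no search has to go more than $t$ nodes below a prefix of the order.

We then prove (in Section 5) matching lower bounds. A pure algorithm with space $2^{n-t}$ makes at least $2^{n+t^2/(11n)}n^{-O(1)}$ score evaluations, and one with space $2^{o(n)}$ makes at least $2^{\gamma n-o(n)}$. Both bounds hold even if additions and maximizations are free. The second argument also rules out, for pure algorithms in subexponential space, time $4^nn^{O(1)}$ under any indegree bound that grows linearly with $n$. Thus the threshold $0.238n$ has no analogue there.

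The proofs build on the exchange argument for monotone computations (Jerrum and Snir, 1982; Jukna, 2015), which has also been used to bound formula size and depth (Shamir and Snir, 1980). We combine it with the classical device of cutting a computation into segments (Hong and Kung, 1981; Borodin and Cook, 1982).

Finally, Section 6 comments on parallelization, and Section 7 on what remains open.

## 2 PRELIMINARIES

We first recall the problem and the standard algorithm, then specify the model of computation, and last collect some estimates.

### 2.1 The Problem and the Basic Recurrences

Let $N$ be a set of $n$ nodes. In a directed acyclic graph (DAG) $A$ on $N$, the parent set of $v$ is written $A_v$. Given real local scores $f_v(X)$ for all $v\in N$ and $X\subseteq N\setminus\{v\}$, the *structure discovery problem* is to maximize $f(A)\doteq\sum_v f_v(A_v)$ over all DAGs. There is no indegree bound unless we state one. We compute the maximum value. An optimal DAG is obtained by storing, with each intermediate value, parent sets that attain it.

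Let $\hat f_v(Y)\doteq\max_{X\subseteq Y}f_v(X)$. The standard algorithm (Ott and Miyano, 2003) uses the recurrences

$$\hat f_v(Y)=\max\Big\{f_v(Y),\ \max_{u\in Y}\hat f_v(Y\setminus\{u\})\Big\},\tag{1}$$

$$g(Y)\doteq\max_{v\in Y}\Big\{g(Y\setminus\{v\})+\hat f_v(Y\setminus\{v\})\Big\},\qquad g(\emptyset)\doteq0.\tag{2}$$

The optimum is $g(N)$. For an order $v_1,\dots,v_n$ of the nodes, we write $Y_i\doteq\{v_1,\dots,v_i\}$ for its prefixes.

### 2.2 Limited Space: Pure Programs

In our algorithms, evaluating a score or operating on two values takes time and space $n^{O(1)}$. The lower bounds concern the following model.

**Definition 1** *A pure program with $S$ registers is a fixed sequence of instructions. Each instruction writes into a register a specified local score, a real constant, the sum of two registers, or the maximum of two registers. Instructions of the first kind are called evaluations. The last instruction must produce $\max_Af(A)$ for all real local scores. We let $E(n,S)$ be the least number of evaluations in such a program.*

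The program need not follow (1) and (2), and its description does not count as space.

An instance on $n-1$ nodes can be padded with a node $z$ by setting $f_z\doteq0$ and $f_v(X\cup\{z\})\doteq f_v(X)$. This does not change the optimum. Hence $E(n-1,S)\le E(n,S)$, and in Sections 4 and 5.2 we may assume that $n$ is even. We also assume throughout that $n$ is sufficiently large.

### 2.3 Estimates

Logarithms are to base 2, and $H$ is the binary entropy function. We use the standard bounds

$$\frac{2^{nH(k/n)}}{n+1}\le\binom nk\le2^{nH(k/n)}.\tag{3}$$

The series $(1-H(1/2+\delta))\ln2=\sum_{i\ge1}(2\delta)^{2i}/(2i(2i-1))$ gives, for $|\delta|\le1/2$,

$$\frac{2\delta^2}{\ln2}\le1-H(1/2+\delta)\le\frac{2\delta^2}{\ln2}(1+2\delta^2).\tag{4}$$

By strict concavity, $H(x)/(1-x)$ increases and $H(x)/x$ decreases on $(0,1)$. Both equal 2 at $x=1/2$, and the former is unbounded. So for each $\beta>0$ there are unique numbers $\xi_\beta\in(1/2,1)$ and $\gamma_\beta>2$ with

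$$\gamma_\beta=\frac{H(\xi_\beta)}{1-\xi_\beta}=\beta+\frac{H(\xi_\beta)}{\xi_\beta}.\tag{5}$$

We abbreviate $\xi\doteq\xi_1=0.622\ldots$ and $\gamma\doteq\gamma_1=2.534\ldots$, so that $2^\gamma=5.795\ldots$.

## 3 AN UNBALANCED DIVIDE & CONQUER SCHEME

For $X\subsetneq Y\subseteq N$, let $G(X,Y)$ be the best total score of the nodes of $Y\setminus X$ over orders that have both $X$ and $Y$ as prefixes. We want $G(\emptyset,N)$. If $Y\setminus X=\{v\}$, then $G(X,Y)=\hat f_v(X)$, which we compute by $2^{|X|}$ evaluations. Otherwise put $r\doteq|Y\setminus X|$ and $s\doteq\lfloor\xi r\rfloor$, and use

$$G(X,Y)=\max\big\{G(X,Z)+G(Z,Y):X\subseteq Z\subseteq Y,\ |Z\setminus X|=s\big\}.$$

The recursion has depth $O(\log n)$ and needs $O(\log n)$ registers. It makes $2^{|X|}e_r$ evaluations, where $e_1=1$ and

$$e_r=\binom rs\big(e_s+2^se_{r-s}\big).$$

Stirling's formula gives $\binom rs=O(2^{rH(\xi)}/\sqrt r)$. By (5), both $H(\xi)+\gamma\xi$ and $H(\xi)+\xi+\gamma(1-\xi)$ equal $\gamma$. Thus $\bar e_r\doteq e_r2^{-\gamma r}$ satisfies $\bar e_r\le O(r^{-1/2})(\bar e_s+\bar e_{r-s})$, and is bounded by induction. The remaining work is polynomial per evaluation. We have shown the following.

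**Theorem 1** *The structure discovery problem can be solved deterministically in time $2^{\gamma n}n^{O(1)}$ in polynomial space, by a pure program with $O(\log n)$ registers.*

## 4 MODERATE SPACE: THE LANDMARK SCHEME

Fix an integer $t$ with $1\le t\le n/50$. The scheme first tabulates $\hat f_v$ exactly on a sparse family of sets. It then runs (1) and (2) many times, each time restricted to a small family that is determined by a random coloring of the nodes.

**Definition 2** *A family $\mathcal L\subseteq2^N$ is a landmark family if, for all $X\subseteq Y\subseteq N$ with $|Y\setminus X|=t$, some $L\in\mathcal L$ satisfies $X\subseteq L\subseteq Y$.*

Random sets serve as landmarks. To tabulate their values we split the node set, as in the space-efficient zeta transform of Björklund et al. (2011).

**Lemma 2** *Let $\mathcal L$ consist of $3n2^{n-t}$ independent uniformly random subsets of $N$. Then $\mathcal L$ is a landmark family with probability at least $1-2^{-n-1}$. The values $\hat f_v(L)$, for $L\in\mathcal L$ and $v\notin L$, can be computed in time $2^nn^{O(1)}$ in space $2^{n-t}n^{O(1)}$.*

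**Proof:** There are at most $3^n$ pairs $X\subseteq Y$. A pair with $|Y\setminus X|=t$ is missed with probability $(1-2^{t-n})^{3n2^{n-t}}\le\exp(-3n)$. The first claim follows by the union bound.

Fix $T\subseteq N$ with $|T|=t$, and perform one round for each $Z\subseteq T$. In this round, for each $v\notin Z$, use (1) to tabulate $\max_{X\subseteq Y}f_v(X\cup Z)$ for all $Y\subseteq N\setminus(T\cup\{v\})$. Then, for each $L\in\mathcal L$ with $Z\subseteq L$ and $v\notin L$, update a running maximum with the entry at $Y=L\setminus T$. After all rounds, this maximum is $\hat f_v(L)$. Each of the $2^t$ rounds takes time and space $2^{n-t}n^{O(1)}$. □

A *coloring* is a map $\chi:N\to\{-1,1\}$ that takes each value $n/2$ times. Write $\chi(X)\doteq\sum_{u\in X}\chi(u)$ and $d(X)\doteq|X|-n/2$. Define

$$\mathcal N_\chi\doteq\{X\subseteq N:d(X)^2+\chi(X)^2\ge r^2\},\qquad r^2\doteq\frac{tn\ln2}{2}.$$

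Membership depends only on the number of nodes of each color in $X$. Hence $\mathcal N_\chi$ can be listed in increasing order of cardinality in time $|\mathcal N_\chi|n^{O(1)}$. It contains $\emptyset$ and $N$.

**Lemma 3** *For every coloring $\chi$ we have $|\mathcal N_\chi|\le(n+1)^22^{n-t}$.*

**Proof:** Suppose $X\in\mathcal N_\chi$ has $i$ nodes of color $1$ and $j$ nodes of color $-1$. Then
$$(i-n/4)^2+(j-n/4)^2=\big(d(X)^2+\chi(X)^2\big)/2\ge r^2/2.$$
By (3) and (4), the number of sets with these values of $i$ and $j$ is
$$\binom{n/2}i\binom{n/2}j\le2^n\exp(-2r^2/n)=2^{n-t}.$$
There are at most $(n+1)^2$ pairs $(i,j)$. □

The following algorithm is run for a given coloring, with the table of Lemma 2 at hand. Square brackets mark program variables, and an empty maximum is $-\infty$.

**Algorithm 1**

For each $Y\in\mathcal N_\chi$, from the smallest sets to the largest:

1. If $Y=\emptyset$, set $g[Y]\leftarrow0$. Otherwise set
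$$g[Y]\leftarrow\max_{v\in Y:\ Y\setminus\{v\}\in\mathcal N_\chi}\Big\{g[Y\setminus\{v\}]+\hat f_v[Y\setminus\{v\}]\Big\}.$$

2. For each $v\notin Y$: if $Y\in\mathcal L$, set $\hat f_v[Y]\leftarrow\hat f_v(Y)$. Otherwise set
$$\hat f_v[Y]\leftarrow\max\Big\{f_v(Y),\ \max_{u\in Y:\ Y\setminus\{u\}\in\mathcal N_\chi}\hat f_v[Y\setminus\{u\}]\Big\}.$$

Unlike in the pairwise scheme, $\hat f_v[Y]$ may be smaller than $\hat f_v(Y)$. We only need one run that finds all $n$ parent sets of an optimal DAG. The landmarks ensure that the sets required for this lie close to a single chain of prefixes.

**Definition 3** *A family $\mathcal W\subseteq2^N$ is thin if $|\mathcal W|\le n^2$ and there is a set $M$ of size $n/2$ such that $|X\triangle M|\le|d(X)|+2t$ for all $X\in\mathcal W$.*

**Lemma 4** *Algorithm 1 always yields $g[N]\le g(N)$. If $\mathcal L$ is a landmark family, then for every DAG $A$ there is a thin family $\mathcal W_A$, not depending on $\chi$, such that $\mathcal W_A\subseteq\mathcal N_\chi$ implies $g[N]\ge f(A)$.*

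**Proof:** By induction, $\hat f_v[Y]\le\hat f_v(Y)$ and $g[Y]\le g(Y)$. This proves the first claim.

Take a topological order of $A$, and consider $v=v_{i+1}$. If $|Y_i\setminus A_v|\le t$, put $Z_i\doteq A_v$. Otherwise choose $X$ with $A_v\subseteq X\subseteq Y_i$ and $|Y_i\setminus X|=t$, and let $Z_i$ be a landmark between $X$ and $Y_i$. In both cases, join $Z_i$ to $Y_i$ by a chain of at most $t+1$ sets that adds one node at a time. Let $\mathcal W_A$ consist of $N$ and the members of these $n$ chains.

This family has at most $n(t+1)+1\le n^2$ members. Each member $X$ is obtained from some prefix $Y_i$ by deleting at most $t$ nodes. Hence
$$|X\triangle Y_{n/2}|\le t+|i-n/2|\le2t+|d(X)|,$$
and $\mathcal W_A$ is thin.

Suppose $\mathcal W_A\subseteq\mathcal N_\chi$. Step 2 gives $\hat f_v[Z_i]\ge f_v(A_v)$ and preserves this inequality along the chain up to $Y_i$. Step 1 then gives $g[Y_{i+1}]\ge g[Y_i]+f_v(A_v)$. Summing over $i$ completes the proof. □

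A family of $2^{n-t}$ sets contains a random set of size $n/2$ with probability at most about $2^{-t}$. The next lemma shows that $\mathcal N_\chi$ contains a whole thin family with almost that probability.

**Lemma 5** *Let $\mathcal W$ be thin and let $\chi$ be a uniformly random coloring. Then*
$$\Pr[\mathcal W\subseteq\mathcal N_\chi]\ge2^{-t-16t^2/n}n^{-O(1)}.$$

**Proof:** Let $M$ be as in Definition 3. Put $\varepsilon\doteq t/n$ and $\lambda\doteq2\ln(2n^2)$. Let $R$ be the least positive integer of the same parity as $n/2$ such that

$$(1-11\varepsilon)R^2\ge r^2+2\lambda n.\tag{6}$$

Then $R^2=r^2/(1-11\varepsilon)+O(n\log n)$, and in particular $R\le n/2$. We have
$$\Pr[\chi(M)=R]=\binom{n/2}{n/4+R/2}^2\Big/\binom n{n/2}.$$
By (3) and (4), the negative logarithm of this probability is at most

$$\frac{2R^2}{n\ln2}\Big(1+\frac{2R^2}{n^2}\Big)+O(\log n)=\frac t{1-11\varepsilon}\Big(1+\frac{\varepsilon\ln2}{1-11\varepsilon}\Big)+O(\log n).$$

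For $\varepsilon\le1/50$, this is at most $t(1+16\varepsilon)+O(\log n)$. It therefore suffices to show that, given $\chi(M)=R$, we have $\mathcal W\subseteq\mathcal N_\chi$ with probability at least $1/2$.

Put $\theta\doteq2R/n$. Under the condition, the colors on $M$ and on $N\setminus M$ are independent uniformly random arrangements, with averages $\theta$ and $-\theta$. Let $X\in\mathcal W$ and $\ell\doteq|X\triangle M|$. Then
$$\chi(X)=R-\chi(M\setminus X)+\chi(X\setminus M)$$
has mean $R-\theta\ell$. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). So Hoeffding's inequality applies to these $\ell$ terms. With probability at least $1-\exp(-\lambda/2)=1-1/(2n^2)$,

$$\chi(X)\ge R-\theta\ell-\sqrt{\lambda\ell}\ge R-\frac98\theta\ell-\frac{2\lambda}\theta,$$

where the second step is the inequality of arithmetic and geometric means. With probability at least $1/2$, this holds for all $X\in\mathcal W$. Suppose it does. Since $\ell\le|d(X)|+2t$,

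$$\chi(X)+\frac98\theta|d(X)|\ge\Big(1-\frac92\varepsilon\Big)R-\frac{\lambda n}R.$$

The right side is positive by (6). Squaring, and applying the Cauchy–Schwarz inequality on the left, we obtain

$$\big(d(X)^2+\chi(X)^2\big)\Big(1+\frac{81}{64}\theta^2\Big)\ge(1-9\varepsilon)R^2-2\lambda n\ge r^2+2\varepsilon R^2,$$

again by (6). Finally, $\frac{81}{64}\theta^2r^2=\frac{81\ln2}{32}\varepsilon R^2\le2\varepsilon R^2$. Hence $d(X)^2+\chi(X)^2\ge r^2$, that is, $X\in\mathcal N_\chi$. □

We can now state the main algorithmic result.

**Theorem 6** *For every integer $1\le t\le n/50$, the structure discovery problem can be solved by a randomized algorithm in time $2^{n+16t^2/n}n^{O(1)}$ in space $2^{n-t}n^{O(1)}$. With probability at least $1-2^{-n}$, the random choices yield a pure program, which is correct for all local scores simultaneously.*

**Proof:** Apply Lemma 2. Let $\pi$ be the lower bound of Lemma 5. Run Algorithm 1 for $\lceil2n^2/\pi\rceil$ independent random colorings, reusing the space, and return the largest value $g[N]$. The time and space bounds follow from Lemmas 2 and 3.

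Suppose $\mathcal L$ is a landmark family. For a fixed DAG $A$, the probability that no run has $\mathcal W_A\subseteq\mathcal N_\chi$ is at most $\exp(-2n^2)$. There are at most $2^{n^2}$ DAGs, so with probability at least $1-2^{-n-1}$ every DAG has such a run. By Lemma 4, the output is then correct whatever the scores are. The sequence of operations does not depend on the scores. Neither does the set of entries equal to $-\infty$, so these entries can be omitted. □

**Corollary 7** *The structure discovery problem can be solved by a randomized algorithm in time $2^nn^{O(1)}$ in space $2^{n-\sqrt{n\log n}}n^{O(1)}$.*

## 5 LOWER BOUNDS

Fix a pure program with $S$ registers and $E$ evaluations. We first show that if the program evaluates the scores of two nodes of a DAG on opposite sides of some moment, then a register in use at that moment reveals much about the DAG. We then apply this to two distributions of DAGs.

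### 5.1 What a Register Reveals

This subsection also applies to programs that maximize only over the DAGs obeying a given indegree bound. In that case, "DAG" means such a DAG.

A *derivation* is a tree obtained by starting from the last instruction and repeatedly descending to the instructions that produced the operands. We descend to both operands of a sum and to one operand of a maximum. The output of the program is the maximum, over all derivations, of the sum of the values at the leaves. The *pattern* of a derivation is the multiset of pairs $(v,X)$ evaluated at its leaves. We identify a DAG $A$ with $\{(v,A_v):v\in N\}$. The next lemma is standard (cf. Jerrum and Snir, 1982; Jukna, 2015).

**Lemma 8** *The patterns of the derivations are exactly the DAGs.*

**Proof:** View patterns and DAGs as integer vectors indexed by the pairs $(v,X)$. Scaling all scores by a factor that tends to infinity removes the effect of the constants. So every linear function has the same maximum over the patterns as over the DAGs, and the two sets have the same convex hull. The DAGs are 0–1 vectors. Hence they are the only integer points of this hull, and each of them is a vertex of it. The first fact shows that every pattern is a DAG, and the second that every DAG is a pattern. □

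In particular, every score is evaluated, so $E\ge n2^{n-1}$.

For each DAG $A$, fix one derivation with pattern $A$. Number the evaluations $1,\dots,E$ in order of execution. Let $\tau_A(v)$ be the number of the evaluation that supplies $f_v(A_v)$ in this derivation. *Checkpoint* $c$ is the moment just after evaluation $c$. It *separates* two nodes in $A$ if $\tau_A$ is at most $c$ at one of them and exceeds $c$ at the other.

A set $K\subseteq N$ *fits* two nodes $x$ and $y$ in $A$ if it contains all their common parents, none of their common children, and neither $x$ nor $y$.

**Lemma 9** *For each checkpoint $c$ there is a family $\mathcal K_c$ of at most $n^2S$ sets with the following property. Whenever $c$ separates $x$ and $y$ in a DAG $A$, some member of $\mathcal K_c$ fits $x$ and $y$ in $A$.*

**Proof:** Say that a DAG *uses* an instruction $h$ if $h$ occurs in its fixed derivation. Suppose $A$ and $A'$ both use $h$. Replace the subtree at $h$ in the derivation of $A$ by the one from $A'$. The result is a derivation, so by Lemma 8 its pattern is a DAG. Since every node appears exactly once in a DAG, the two subtrees supply the scores of the same set $U_h$ of nodes. The new DAG takes the parent sets of the nodes in $U_h$ from $A'$ and all others from $A$. It has no cycle of length two. We conclude:

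$(*)$ If $u\in U_h$ and $z\notin U_h$, then at most one of the arcs $uz$ and $zu$ occurs among the DAGs that use $h$.

Let $K(h,x,y)$ be the set of nodes that are common parents of $x$ and $y$ in at least one DAG that uses $h$. Let $\mathcal K_c$ consist of these sets for all $x,y$ and all instructions $h$ whose results are held in registers at checkpoint $c$.

Suppose $\tau_A(x)\le c<\tau_A(y)$. On the path from the leaf of $x$ to the root, let $h$ be the last instruction executed by checkpoint $c$. It is not the root, so its result is read later and is held in a register at the checkpoint. Clearly $x\in U_h$. Also $y\notin U_h$, because the leaf of $y$ is executed after $h$.

The set $K(h,x,y)$ contains the common parents of $x$ and $y$ in $A$, and it contains neither $x$ nor $y$. Any member $z$ of it lies on the other side of the partition $\{U_h,N\setminus U_h\}$ from one of $x$ and $y$. By $(*)$, that node is not a parent of $z$ in $A$. So $z$ is not a common child. □

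### 5.2 Moderate Space

Here the idea is that a random order must usually have the scores of all its middle nodes evaluated within one short segment of the program. A short segment, however, can serve few orders. For the latter fact we use the small-set expansion theorem.

**Proposition 10 (Kahn et al., 1988; O'Donnell, 2014, Section 9.5)** *Let $0\le\rho\le1$. Let $Y$ be a uniformly random subset of $N$, and obtain $Y'$ by changing the membership of each node independently with probability $(1-\rho)/2$. Then every $\mathcal B\subseteq2^N$ satisfies*
$$\Pr[Y\in\mathcal B,\ Y'\in\mathcal B]\le(|\mathcal B|/2^n)^{2/(1+\rho)}.$$

**Lemma 11** *Let $k=(1/2-\delta)n$ be an integer, where $0\le\delta<1/2$. Let $\mathcal A$ be a family of at most $Q$ sets of size $k$, and $\mathcal B$ a family of at most $Q$ sets of size $n/2$. For a uniformly random order,*
$$\Pr[Y_k\in\mathcal A,\ Y_{n/2}\in\mathcal B]\le(n+1)^2\Big(Q\Big/\binom nk\Big)^{1/2}\big(Q/2^n\big)^{1/2+\delta}.$$

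**Proof:** Let $X$ contain each node independently with probability $1/2-\delta$. Obtain $Y$ from $X$ by adding each remaining node independently with probability $\delta/(1/2+\delta)$. Obtain $Y'$ from $X$ in the same way, independently. Then $(Y,Y')$ is distributed as in Proposition 10 with $\rho=(1-2\delta)/(1+2\delta)$, for which $2/(1+\rho)=1+2\delta$. Conditioning on $X$ and applying the Cauchy–Schwarz inequality gives

$$\Pr[X\in\mathcal A,\ Y\in\mathcal B]^2\le\Pr[X\in\mathcal A]\,\Pr[Y\in\mathcal B,\ Y'\in\mathcal B]\le\frac Q{\binom nk}\Big(\frac Q{2^n}\Big)^{1+2\delta}.$$

A binomial distribution with an integer mean has its mode at the mean. So the event that $|X|=k$ and $|Y|=n/2$ has probability at least $(n+1)^{-2}$. Given this event, $(X,Y)$ is distributed as $(Y_k,Y_{n/2})$. □

**Theorem 12** *Let $0\le t\le n$. Every pure program with at most $2^{n-t}$ registers makes at least $2^{n+t^2/(11n)}n^{-O(1)}$ evaluations.*

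**Proof:** Put
$$k\doteq\lceil n/2-t/5\rceil,\qquad\delta\doteq\frac12-\frac kn,\qquad J\doteq\Big\lceil\binom nk\Big/(2n^2S)\Big\rceil.$$
Since $J\le E$, we can choose $J-1$ checkpoints that cut the evaluations into $J$ segments, each with at most $Q\doteq2E/J$ evaluations.

Take a uniformly random order, and let $A$ be the DAG in which $v_{i+1}$ has parent set $Y_i$ for every $i$. The only set that fits $v_{i+1}$ and $v_{i+2}$ is $Y_i$. So if a chosen checkpoint $c$ separates these two nodes, then $Y_i\in\mathcal K_c$ by Lemma 9. A fixed set of size $i$, with $k\le i<n/2$, equals $Y_i$ with probability at most $1/\binom nk$. Hence the probability of such a separation, for any chosen checkpoint and any $i$ in this range, is at most $(J-1)n^2S/\binom nk\le1/2$.

If there is no such separation, then one segment evaluates both a score with parent set $Y_k$ and a score with parent set $Y_{n/2}$. Applying Lemma 11 to each segment yields

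$$\frac12\le J(n+1)^2\Big(Q\Big/\binom nk\Big)^{1/2}\big(Q/2^n\big)^{1/2+\delta}.$$

Write $\binom nk=2^{n-a}$ and $E=2^{n+b}$, where $a,b\ge0$. Taking logarithms and using $\log J\ge t-a-O(\log n)$, we get

$$(1+\delta)b\ge\delta\log J-a/2-O(\log n)\ge\delta t-(1/2+\delta)a-O(\log n).$$

Here $t/(5n)-1/n\le\delta\le t/(5n)\le1/5$. By (3) and (4), $a\le t^2/(8n)+O(\log n)$. Therefore
$$\frac65b\ge\Big(\frac15-\frac7{80}\Big)\frac{t^2}n-O(\log n).$$
This gives $b\ge3t^2/(32n)-O(\log n)$, and $3/32>1/11$. □

Together with the algorithms, this answers our question up to a constant factor in the exponent.

**Corollary 13** *If $S=2^{n-t}$ with $n\le S\le2^n$, then $E(n,S)=2^{\,n+\Theta(t^2/n+\log n)}$.*

**Proof:** For the lower bound, combine Theorem 12 with $E\ge n2^{n-1}$. For the upper bound with $t\le n/51$, apply Theorem 6 with $t+O(\log n)$ in place of $t$, which absorbs the polynomial factor in the space. For larger $t$ we have $n=O(t^2/n)$, and Theorem 1 applies. □

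In particular, polynomially many evaluations per score suffice on average if and only if $t=O(\sqrt{n\log n})$.

### 5.3 Little Space

We now show that in subexponential space the splitting of Section 3 cannot be improved. For a typical random DAG we find one evaluation that nearly determines several nested prefixes of the order, as well as one parent set. Any single evaluation can play this role only with a small probability. Varying the density of the DAG lets us cover indegree bounds as well.

**Theorem 14** *Fix $0<p\le1/2$ and let $\beta\doteq-\log(1-p)$. A pure program with $2^{o(n)}$ registers that maximizes $f(A)$ over the DAGs of indegree at most $2pn$ makes at least $2^{\gamma_\beta n-o(n)}$ evaluations.*

**Proof:** Since $\gamma_\beta<3$, we may assume $E\le8^n$. Take a uniformly random order, and form $A$ by including each forward arc independently with probability $p$. By the Chernoff bound, $A$ obeys the indegree bound with probability $1-o(1)$.

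Let $w$ be an even integer with $\sqrt n\le w\le\sqrt n+2$. Divide the positions in the order into consecutive *blocks* of length $w$, leaving fewer than $w$ positions over at the end. The *time* of a block is the $(w/2)$th smallest of the values $\tau_A(v)$ of its nodes. A checkpoint $c$ *separates* two blocks if exactly one of their times is at most $c$. Put
$$\Delta\doteq2w+\big(8w+\log(n^4S)\big)/p^2=o(n).$$

*Step 1: checkpoints nearly determine prefixes.* Call the outcome *good* if $A$ obeys the indegree bound and the following holds for all $c$ and $m$. If $c$ separates the block ending at position $m$ from the next block, then $|K\triangle Y_m|\le\Delta$ for some $K\in\mathcal K_c$. We claim that the outcome is good with probability $1-o(1)$.

If $c$ separates two adjacent blocks, then it separates $w/2$ disjoint pairs of their nodes. By Lemma 9, each pair is fitted by a member of $\mathcal K_c$. If the condition fails, all these members differ from $Y_m$ in more than $\Delta$ nodes.

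Condition on the order. Fix $c$, $m$, the pairs, and one such set $K\in\mathcal K_c$ for each pair. For each pair, at least $\Delta-2w$ nodes of $K\triangle Y_m$ lie outside the two blocks. For $K$ to fit the pair, such a node in $Y_m\setminus K$ must not be a common parent, and such a node in $K\setminus Y_m$ must not be a common child. Each requirement holds with probability $1-p^2$. Over all pairs and nodes, the requirements involve disjoint sets of arcs and are therefore independent. There are at most $En(n^4S)^{w/2}$ ways to make the fixed choices, so the failure probability is at most

$$En\big(n^4S(1-p^2)^{\Delta-2w}\big)^{w/2}\le8^nn2^{-4w^2}\le n2^{-n}.$$

This proves the claim.

*Step 2: selecting an evaluation.* Fix an integer $q\ge2$, and *mark* every $\lceil n/(qw)\rceil$th block. Between one and $q$ blocks are marked. Given a good outcome, we maintain an interval $(a,b]$ of positions, initially $(0,n]$. While it contains at least two marked blocks, we shrink it as follows.

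Take the smallest dyadic interval $(i2^j,(i+1)2^j]$ that contains the times of all the marked blocks in $(a,b]$. These times are distinct, so the midpoint $c$ of the dyadic interval separates two of the marked blocks. Walking from one to the other, we find two adjacent blocks separated by $c$. Let $m$ be the position where the first of them ends, and let $x\doteq(m-a)/(b-a)$. If $x\ge\xi_\beta$, continue with $(a,m]$. Otherwise continue with $(m,b]$.

Both parts contain a marked block. So after fewer than $q$ splits exactly one marked block remains, and then $b-a\le2n/q+O(w)$. Let $\tau$ be the time of this block, attained by the node $v_{\ell+1}$. Note that $\ell\ge a$. The *record* of the outcome consists of $\tau$, $\ell$, and the sequence of pairs $(m,Y_m)$ from the splits.

At most $E2^{o(n)}$ different records arise from good outcomes. Indeed, every dyadic interval used contains $\tau$. So, given $\tau$, there are at most $3n$ choices for each checkpoint $c$. Given $c$, goodness leaves at most $n^2S\sum_{i\le\Delta}\binom ni=2^{o(n)}$ choices for $Y_m$. Finally, there are at most $n$ choices for $\ell$, and the number of splits is less than the constant $q$.

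*Step 3: each record is unlikely.* Fix a record. It determines the successive intervals. Let $r_1,r_2,\dots$ be the lengths of the intervals that are split, and $x_1,x_2,\dots$ the corresponding fractions. By (3), a random order has the recorded prefixes with probability

$$\prod_i\binom{r_i}{x_ir_i}^{-1}\le(n+1)^q\,2^{-\sum_ir_iH(x_i)}.$$

The record also determines the parent set of $v_{\ell+1}$, namely the one named in evaluation $\tau$. Given the order, this node has that parent set with probability at most $(1-p)^\ell=2^{-\beta\ell}$.

Consider the potential $\beta a+\gamma_\beta(b-a)$, which is initially $\gamma_\beta n$. A split with $x_i\ge\xi_\beta$ lowers it by $\gamma_\beta(1-x_i)r_i$. A split with $x_i<\xi_\beta$ lowers it by $(\gamma_\beta-\beta)x_ir_i$. By (5) and the monotonicity of $H(x)/(1-x)$ and $H(x)/x$, the decrease is at most $r_iH(x_i)$ in both cases. For the final interval we thus have

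$$\beta\ell+\sum_ir_iH(x_i)\ge\gamma_\beta n-\gamma_\beta(b-a)\ge\gamma_\beta(1-2/q)n-o(n).$$

So each record has probability at most $2^{-\gamma_\beta(1-2/q)n+o(n)}$. With Steps 1 and 2, this gives $E\ge2^{\gamma_\beta(1-2/q)n-o(n)}$. Since $q$ was arbitrary, the theorem follows. □

At $p=1/2$ the indegree bound is vacuous and $\beta=1$, so the bound meets Theorem 1.

**Corollary 15** *If $n\le S\le2^{o(n)}$, then $E(n,S)=2^{\gamma n+o(n)}$, where $2^\gamma=5.795\ldots$.*

For smaller $p$ we still have $\gamma_\beta>2$. Hence no pure implementation of the Gurevich–Shelah recurrence can, in polynomial space, make the number of parent sets a purely additive term for all indegree bounds.

**Corollary 16** *For every $0<\kappa\le1$ there is a constant $C>4$ such that pure programs with $2^{o(n)}$ registers need at least $C^n$ evaluations when each node may have up to $\kappa n$ parents.*

## 6 ON PARALLELIZATION

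The landmark scheme runs well on $2^t$ processors, each with its own memory of size $2^{n-t}n^{O(1)}$. Each processor performs one round of Lemma 2. The landmark tables are merged by entrywise maxima along a binary tree of depth $t$, and the result is sent back down the tree. The colorings are then divided evenly among the processors, and nothing more is communicated until the final maximum. The time per processor, including the transfers, is $2^{n-t+16t^2/n}n^{O(1)}$. For $t=O(\sqrt{n\log n})$, the speedup over the standard algorithm is thus linear up to a polynomial factor.

## 7 CONCLUDING REMARKS

Our results are asymptotic, and we have not implemented the schemes. The constants $1/11$ and $16$ are far apart, and we have not determined the right one. The landmark scheme is randomized. It proves that a correct pure program exists, but we do not know how to construct one deterministically within the same bounds.

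The lower bounds are unconditional for pure programs, but they are limited to that model. They do not cover algorithms that subtract scores, that branch on comparisons of scores, or that exploit the way the scores arise from data. Whether such an algorithm can reach time $2^{n+o(n)}$ in space $(2-\varepsilon)^n$, for some fixed $\varepsilon>0$ and with no indegree bound, is left open.

## References

A. J. Ameli, J. Nederlof, and S. Wang (2026). Improved space-time tradeoffs for permutation problems via extremal combinatorics. arXiv:2604.05661.

A. Andoni, J. Dallant, L. Kozma, and H. Yu (2026). Optimal chain density, entropy, and space-time tradeoffs for the TSP. arXiv:2607.11311.

A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto (2011). Covering and packing in linear space. *Information Processing Letters* 111.

A. Borodin and S. Cook (1982). A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing* 11.

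J. Dallant and L. Kozma (2026). Improved space-time tradeoff for TSP via extremal set systems. arXiv:2604.05645.

Y. Gurevich and S. Shelah (1987). Expected computation time for Hamiltonian path problem. *SIAM Journal on Computing* 16.

W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

J.-W. Hong and H. T. Kung (1981). I/O complexity: the red-blue pebble game. *STOC*.

M. Jerrum and M. Snir (1982). Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29.

S. Jukna (2015). Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems* 57.

J. Kahn, G. Kalai, and N. Linial (1988). The influence of variables on Boolean functions. *FOCS*.

T. Koana, S. Kumabe, and J. Nederlof (2026). Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927.

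M. Koivisto and P. Parviainen (2010). A space–time tradeoff for permutation problems. *SODA*.

M. Koivisto and K. Sood (2004). Exact Bayesian structure discovery in Bayesian networks. *Journal of Machine Learning Research* 5.

R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.

S. Ott and S. Miyano (2003). Finding optimal gene networks using biological constraints. *Genome Informatics* 14.

P. Parviainen and M. Koivisto (2009). Exact structure discovery in Bayesian networks with less space. *UAI*. arXiv:1205.2620.

P. Parviainen and M. Koivisto (2013). Finding optimal Bayesian networks using precedence constraints. *Journal of Machine Learning Research* 14.

E. Shamir and M. Snir (1980). On the depth complexity of formulas. *Mathematical Systems Theory* 13.

T. Silander and P. Myllymäki (2006). A simple approach for finding the globally optimal Bayesian network structure. *UAI*.
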